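# Tight Limits on Inference in Grow-Shrink Markov Network Structure Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The GSIMN algorithm of Bromberg, Margaritis, and Honavar learns a Markov network by posing conditional independence queries, and uses the Triangle theorem to answer some of them without executing a test. Its authors observed, on networks of at most 12 variables, that stronger inference hardly helps. We determine how much any inference can help, assuming a faithful distribution and exact tests. For every network on $n$ variables and all initial variable orders, we characterize the queries of GSIMN whose answers are determined by earlier answers. It follows that no sound procedure for answering these queries, whatever its running time, avoids more than $n-2$ of the tests that GSIMN executes, and that one additional rule closes this gap exactly. In weighted number of tests, the largest gain that inference can achieve over the baseline GSMN\* is a factor $\Theta(\sqrt n)$. On random networks of fixed average degree $\tau>1$, every sound procedure for these queries has cost $\Omega(n^3)$ with high probability, and for large $\tau$ the best possible gain approaches a factor of 2. We also show that the Triangle theorem owes its near-optimality to the way GSIMN reorders variables. Without the reordering steps it can lose a factor $\Theta(n)$ to forward chaining, and unless P = NP no deterministic polynomial-time sound procedure is always within a factor $n^{1-\varepsilon}$ of the optimum.

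## 1. Introduction

A Markov network describes the conditional independences of a probability distribution by an undirected graph. Independence-based algorithms recover this graph through statistical tests, each of which requires a pass over the data. The outcomes of different tests are logically related, so a learner can sometimes deduce an outcome instead of paying for it. This raises the question of how many tests deduction can save.

Bromberg, Margaritis, and Honavar (2009) studied the question with two algorithms that pose the same queries. **GSMN\*** executes a test for each query, except those that concern a variable whose neighbors are already known. **GSIMN** first tries a single application of the Strong Union axiom or of their Triangle theorem. The authors compared GSIMN with exhaustive forward chaining on Pearl's axioms and found it nearly optimal. That comparison could not be run beyond 12 variables, and it does not cover forms of reasoning other than forward chaining.

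In this paper we settle the question for all networks. We assume faithfulness and exact tests, and we take the rules of GSIMN as described in the text of the original paper (see Section 3.2). We compare GSIMN with every *sound inference procedure*, that is, every method that either executes each query or correctly supplies its answer. Cost is the weighted number of tests, in which a test weighs as many units as it has variables. We prove the following.

- **GSIMN's inference is complete up to $n-2$ tests.** We identify exactly the queries that can be inferred (Theorem 1). GSIMN misses at most $n-2$ of them, which is tight, and its cost is within a factor $1+O(n^{-1/2})$ of the optimum on every input. With one more rule it attains the optimum (Theorem 2).
- **The benefit of inference is limited.** The largest possible gain over GSMN\* is a factor $\Theta(\sqrt n)$ (Theorem 3). The optimal cost is at least one sixth of the cube of the pathwidth, for all initial orders (Theorem 4). On the random networks used to evaluate GSIMN, with large fixed average degree, the optimal cost is about $n^3/6$ and that of GSMN\* is about $n^3/3$ (Theorem 5).
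- **Completeness depends on the reordering of variables.** If the two reordering steps of the algorithm are deleted, unlimited use of the Triangle theorem can cost $\Theta(n)$ times as much as forward chaining (Theorem 6). Recognizing inferable queries then becomes coNP-complete, and no deterministic polynomial-time sound procedure is always within a factor $n^{1-\varepsilon}$ of the optimum unless P = NP (Theorem 7).

Our lower bounds concern the queries that these algorithms pose. They do not apply to algorithms that choose other queries.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 characterizes optimal inference, and Section 5 derives the consequences for cost. Section 6 concludes. Appendices A and B prove the two results about the algorithm without reordering.

## 2. Related Work

GSMN\* and GSIMN derive from the Grow-Shrink algorithm of Margaritis and Thrun (2000). Gandhi, Bromberg, and Margaritis (2008) proposed a dynamic variant that selects each test by estimating how many inferences it will allow. Schlüter (2014) surveys this family of algorithms. The evidence in these works for the savings due to inference is experimental.

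Pearl and Paz (1985) axiomatized separation in undirected graphs, and Geiger and Pearl (1993) studied implication among independence statements. Niepert, Van Gucht, and Gyssens (2010) proved that implication is coNP-complete for stable conditional independence, which generalizes graph separation. In our setting the premises include dependences, the models are graphs, and the premises must arise in a run of the learning algorithm. The notion of entailment that we use is the one that Faller and Janzing (2026) call graphical-model redundancy. They use redundant tests to detect and correct errors.

The closest work on lower bounds is that of Korhonen, Fomin, and Parviainen (2024). They determine the conditioning set size needed to learn a Markov network, and they give worst-case bounds on the number of tests of bounded size. Like them, we use the standard device of changing an edge without changing any observed answer. Their bounds apply to all algorithms. Ours apply to a particular query schedule, and determine its optimal cost exactly on each input.

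We also borrow vertex elimination (Rose, Tarjan, & Lueker, 1976), the connection between vertex orderings and pathwidth (Kinnersley, 1992), and a theorem of Lee, Lee, and Oum (2012) on the treewidth of random graphs.

## 3. Notation and Preliminaries

Let $G=(\mathbf V,E)$ be an undirected graph on $n\ge3$ variables. We write $N(X)$ for the neighbors of $X$, and $N(\mathbf U)$ for the variables outside $\mathbf U$ that have a neighbor in $\mathbf U$. A *test* $(X,Y\mid\mathbf Z)$ consists of distinct variables $X,Y$ and a set $\mathbf Z\subseteq\mathbf V-\{X,Y\}$. Its *weight* is $2+|\mathbf Z|$.

The distribution is faithful to $G$ and tests are exact. Thus the answer is *dependent* if $G-\mathbf Z$ has a path from $X$ to $Y$. Otherwise it is *independent*, written $(X\perp Y\mid\mathbf Z)$.

The separation relations of graphs are exactly the relations on disjoint sets that satisfy the following axioms, where $\gamma$ is a single further variable (Pearl & Paz, 1985; Pearl, 1988).

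- **Symmetry:** $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$ implies $(\mathbf Y\perp\mathbf X\mid\mathbf Z)$.
- **Decomposition:** $(\mathbf X\perp\mathbf Y\cup\mathbf W\mid\mathbf Z)$ implies $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$.
- **Intersection:** $(\mathbf X\perp\mathbf Y\mid\mathbf Z\cup\mathbf W)$ and $(\mathbf X\perp\mathbf W\mid\mathbf Z\cup\mathbf Y)$ imply $(\mathbf X\perp\mathbf Y\cup\mathbf W\mid\mathbf Z)$.
- **Strong Union:** $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$ implies $(\mathbf X\perp\mathbf Y\mid\mathbf Z\cup\mathbf W)$.
- **Transitivity:** $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$ implies $(\mathbf X\perp\gamma\mid\mathbf Z)$ or $(\gamma\perp\mathbf Y\mid\mathbf Z)$.

### 3.1 The Query Schedule

Algorithm 1 is the control structure shared by GSMN\* and GSIMN (Algorithm 3 of Bromberg et al., with propagation enabled). It starts from an examination order $\pi$ of $\mathbf V$ and a grow order $\lambda_X$ of $\mathbf V-\{X\}$ for each $X$. The original algorithm obtains these *initial orders* from marginal p-values. We allow them to be arbitrary.

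**Algorithm 1.** The query schedule of GSMN\* and GSIMN.

```
 1  Execute (X,Y | ∅) for every unordered pair X,Y.
 2  while π is not empty:
 3      Remove the first variable X from π.
 4      Let T be the previously examined Y with X ∈ B^Y, and F the other
        previously examined variables. Move T, then F, to the end of λ_X.
 5      S ← empty list
 6      for Y in λ_X, skipping variables marginally independent of X:
 7          if the query (X,Y | S) is dependent:
 8              Move the list S, followed by X, to the front of λ_Y.
 9              Append Y to S.
10      Move the last member of S still in π, if any, to the front of π.
11      for Y in S, from last to first:
12          if the query (X,Y | S − {Y}) is independent, delete Y from S.
13      B^X ← S
```

Lines 8 and 10 are the *reordering steps* (lines 25–33 of the original). Deleting them gives the *static schedule*. Unless the static schedule is mentioned, the reordering steps are present.

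An iteration of the outer loop is a *round*, and $X$ counts as *examined* from line 3 onward. A query about some $Y\in\mathbf T\cup\mathbf F$ is a *propagation query*. The other queries of line 7 are *grow queries*, and the other queries of line 12 are *shrink queries*. The known correctness of the algorithm takes the following form.

**Lemma 1.** *Under either schedule, $\mathbf B^X=N(X)$. A shrink or propagation query $(X,Y\mid\mathbf Z)$ is dependent if and only if $XY\in E$. If it is independent, then $N(X)\subseteq\mathbf Z$.*

*Proof.* We use induction on rounds. A neighbor of $X$ is dependent given any set, so it enters $\mathbf S$ and is never deleted. By induction, $\mathbf T$ consists of neighbors and $\mathbf F$ of non-neighbors. Since $\mathbf F$ comes last in $\lambda_X$, we have $N(X)\subseteq\mathbf S$ at every query about $\mathbf F$ and throughout lines 11–12. A set containing $N(X)$ separates $X$ from every other variable outside that set. $\square$

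### 3.2 Inference Procedures

The *history* of a query consists of the marginal tests of line 1 and all earlier queries, with their answers. A graph is *consistent* with the history if it gives those answers. The query is *entailed* if all consistent graphs give it the same answer. Equivalently, its answer is a logical consequence of the history and the axioms.

**Observation 1.** *If $G'$ is consistent with the history of a query, then the runs on $G$ and $G'$ from the same initial orders coincide until that query is posed.*

An *inference procedure* sees the initial orders and the history. For each query it either executes that test or supplies an answer. It is *sound* if its answers are correct on every graph. Its *cost* is the total weight of the executed tests, including the weight $n(n-1)$ of line 1.

By Observation 1, a sound procedure must execute every query that is not entailed. Conversely, a search over all graphs answers every entailed query. The optimal cost for given $G$ and initial orders is therefore

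$$w_{\rm opt}=n(n-1)+\text{the total weight of the queries that are not entailed}.$$

A small probability of error changes little. Suppose that on each graph a randomized procedure answers all queries correctly with probability at least $1-\delta$. Consider a non-entailed query of the correct run on $G$. The procedure reaches it without error and guesses it correctly with probability at most $\delta$, because the same random choices cause an error on a consistent graph with the opposite answer. Hence the expected cost is at least $(1-2\delta)w_{\rm opt}$.

GSMN\* answers the propagation queries and executes the rest. GSIMN also keeps a knowledge base containing the executed tests, including those of line 1. Before executing $(X,Y\mid\mathbf S)$ it tries one application of the following sound rules.

- **D-SU.** If a dependence $(X,Y\mid\mathbf A)$ is stored with $\mathbf A\supseteq\mathbf S$, answer dependent.
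- **D-triangle.** If dependences $(X,W\mid\mathbf A)$ and $(W,Y\mid\mathbf B)$ are stored with $\mathbf A\cap\mathbf B\supseteq\mathbf S$, answer dependent and store the dependence $(X,Y\mid\mathbf A\cap\mathbf B)$.
- **I-SU.** If an independence $(X,Y\mid\mathbf A)$ is stored with $\mathbf A\subseteq\mathbf S$, answer independent.
- **I-triangle.** If an independence $(W,Y\mid\mathbf A)$ and a dependence $(W,X\mid\mathbf B)$ are stored with $\mathbf A\subseteq\mathbf S\cap\mathbf B$, answer independent and store the independence $(X,Y\mid\mathbf A)$. The roles of $X$ and $Y$ may be exchanged.

Here $W$ is any variable, as in the text and examples of Bromberg et al. (Sections 4.4 and 4.5). Their pseudocode restricts $W$ to $\mathbf S$, under which the D-triangle rule could never apply. It also shows only one of the two symmetric forms of the I-triangle rule, and does not store the marginal tests. These conventions matter only for statements about GSIMN itself. The characterization of entailment and the bounds on $w_{\rm opt}$ do not depend on them.

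We denote the costs of the two algorithms by $w_{\rm GSMN^*}$ and $w_{\rm GSIMN}$.

## 4. Optimal Inference and Related Concepts

We first show that the reordering steps make the algorithm behave like a stack. We then use this description to decide which queries are entailed, and finally compare the result with GSIMN.

### 4.1 The Stack

Let $X_1,\dots,X_n$ be the variables in the order in which they are examined. Let $\mathbf U_i$ consist of those of $X_1,\dots,X_i$ that lie in the component of $X_i$. Let $\mathbf A_i$ be the list of unexamined members of $\mathbf S$ at line 10 of round $i$, and let $h_i$ be its length, with $h_0=0$. The last member of a list is its *top*. A variable is *fresh* if it is unexamined and has never entered $\mathbf S$.

**Lemma 2.** *The following hold in every round $i$.*

*(a) If $h_{i-1}=0$, then $X_i$ is the first examined variable of its component. Otherwise $X_i$ is the top of $\mathbf A_{i-1}$.*

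*(b) Let $a_1,\dots,a_k$ be the list $\mathbf A_{i-1}$ without its top, or the empty list if $h_{i-1}=0$. The grow queries begin with the* **repeat queries** *$(X_i,a_j\mid\{a_1,\dots,a_{j-1}\})$ for $j=1,\dots,k$, all of which are dependent. The remaining grow queries, called* **scan queries**, *concern the fresh variables in the component of $X_i$, in their initial order in $\lambda_{X_i}$.*

*(c) The set $\mathbf U_i$ induces a connected subgraph, and $N(\mathbf U_i)\subseteq\mathbf A_i$. If $h_i>0$, the top of $\mathbf A_i$ has a neighbor in $\mathbf U_i$.*

Thus the unexamined, non-fresh variables form a *stack*. A round pops the top, if there is one. It then queries each fresh variable of the component given the current stack, and pushes it if it is dependent. A popped variable never returns.

*Proof.* We use induction on $i$.

If $h_{i-1}=0$, then (a) and (c) for the earlier rounds show that $X_1,\dots,X_{i-1}$ form a union of components. By (b) for those rounds, all other variables are fresh. So $\lambda_{X_i}$ has not been changed by line 8, and (a) and (b) follow.

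If $h_{i-1}>0$, line 10 gives (a). In round $i-1$, line 8 placed $a_1,\dots,a_k,X_{i-1}$ at the front of $\lambda_{X_i}$. Line 4 now moves the examined variables to the end. All remaining variables are fresh and have never been moved. This gives the order in (b). In round $i-1$, the variable $X_{i-1}$ was found connected to $a_j$ given $\{a_1,\dots,a_{j-1}\}$, and to $X_i$ given a superset of this set. Hence the repeat queries are dependent.

For (c), the set $\mathbf U_i$ is either a singleton or is connected by (c) for round $i-1$. It is disjoint from the stack. A fresh variable with a neighbor in $\mathbf U_i$ is therefore found dependent and is pushed. This gives $N(\mathbf U_i)\subseteq\mathbf A_i$. Finally, some path from $X_i$ to the top of $\mathbf A_i$ avoids the rest of $\mathbf A_i$. Its first vertex outside $\mathbf U_i$ lies in $N(\mathbf U_i)$, so that vertex is the top. $\square$

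An independent scan query $(X_l,Y\mid\mathbf A)$ has $\mathbf A\ne\varnothing$, because $X_l$ and $Y$ lie in the same component. Its *expiry* is the round $r\ge l$ for which $X_{r+1}$ is the top of $\mathbf A$.

**Lemma 3.** *If an independent scan query $(X_l,Y\mid\mathbf A)$ has expiry $r$, then $\mathbf A_r=\mathbf A$, and $\mathbf U_r$ is the component of $X_l$ in $G-\mathbf A$.*

*Proof.* The part of the stack below a variable does not change until that variable is popped, so $\mathbf A_r=\mathbf A$. The stack is nonempty at the end of rounds $l,\dots,r$, so $X_l\in\mathbf U_r$. Now apply Lemma 2(c). $\square$

### 4.2 The Entailment Theorem

We need two further definitions.

- A scan query $(X_i,Y\mid\mathbf S)$ is *covered* if there was an earlier scan query $(X_l,Y\mid\mathbf A)$ with $\mathbf A\subseteq\mathbf S$. That query was independent, since $Y$ is still fresh.
- The shrink query of $X_i$ about $Y$ is *forced* if $Y$ is the top of $\mathbf A_i$ and $Y\notin\mathbf B^{X_l}$ for all $l<i$.

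**Example 1.** Let $G$ be the cycle $0,1,2,3$ with a leaf $4$ attached to $2$. Let $\pi$ begin with $0$, and let $\lambda_0=[2,4,1,3]$. Round 1 finds $(0\perp4\mid\{2\})$ and ends with the stack $[2,1,3]$. The variables are examined in the order $0,3,1,2,4$. The scan queries about $4$ in rounds 2 and 3 are covered. The shrink query $(2,4\mid\{1,3\})$ in round 4 is forced.

**Theorem 1** (Entailment theorem). *For every graph and all initial orders, a query of Algorithm 1 is entailed if and only if it is one of the following:*

1. *a propagation query;*
2. *a repeat query;*
3. *a scan query with empty conditioning set;*
4. *a covered scan query;*
5. *a forced shrink query.*

*Proof that these queries are entailed.* By Observation 1, Lemmas 1 and 2 hold in every consistent graph, with the same sets $\mathbf U_i$, stacks and blankets up to the current query. This settles cases 1 and 2. Case 3 repeats a test of line 1.

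In case 4, the set $\mathbf U_i$ is connected, avoids $\mathbf A$, and contains $X_l$ and $X_i$. Since $\mathbf A$ separates $X_l$ from $Y$, it also separates $X_i$ from $Y$, and so does $\mathbf S$.

In case 5, the variable $Y$ has a neighbor in $\mathbf U_i$ by Lemma 2(c). The earlier blankets exclude every candidate except $X_i$, so the query is dependent.

The converse is given by Lemmas 4 and 6 below. $\square$

For scan queries, we show that the queried variable can be detached and reattached elsewhere without affecting the history.

**Lemma 4.** *A scan query $(X_i,Y\mid\mathbf S)$ that has $\mathbf S\ne\varnothing$ and is not covered is not entailed.*

*Proof.* For $v\in\{X_i\}\cup\mathbf S$, construct $G_v$ from $G$ as follows. Join all pairs of neighbors of $Y$, delete all edges at $Y$, and add the edge $Yv$.

The graphs $G$ and $G_v$ agree on every test that does not mention $Y$. Indeed, a path through $Y$ in $G$ can be shortened using an edge between two neighbors of $Y$. Conversely, each such new edge can be replaced by a detour through $Y$, and the leaf $Y$ of $G_v$ lies on no path between other variables. The two graphs also have the same components, so they agree on all marginal tests.

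Since $Y$ is fresh, the only other tests of the history that mention $Y$ are independent scan queries $(X_l,Y\mid\mathbf A)$ with $l<i$. As $\mathbf A\not\subseteq\mathbf S$, the top of $\mathbf A$ has been popped, so the expiry $r$ is less than $i$. By Lemma 3, the component of $X_l$ in $G-\mathbf A$ is $\mathbf U_r$, which does not contain $v$. Thus either $v\in\mathbf A$, or $\mathbf A$ separates $X_l$ from $v$ in $G$ and hence in $G_v$. In both cases $\mathbf A$ separates $X_l$ from $Y$ in $G_v$.

Every $G_v$ is therefore consistent. The query is dependent for $v=X_i$ and independent for $v\in\mathbf S$. $\square$

For shrink queries, we first describe a family of graphs that the grow queries cannot distinguish. Let $H$ be the graph that joins each $X_i$ to every member of $\mathbf A_i$. Lemma 2(c) gives $G\subseteq H$.

**Lemma 5.** *Let $G'\subseteq H$ be a graph on $\mathbf V$ in which every $\mathbf U_i$ induces a connected subgraph. Then $G'$ and $G$ agree on all marginal tests and all grow queries of the run on $G$.*

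*Proof.* Each component of $G$ is one of the sets $\mathbf U_i$, and $H$ has no edge between different components of $G$. So the marginal tests agree.

Let $(X_l,Y\mid\mathbf A)$ be a dependent grow query. Then $Y$ lies directly above $\mathbf A$ on the stack until it is popped, say as $X_r$. The set $\mathbf U_r$ contains $X_l$ and $Y$, avoids $\mathbf A$, and is connected in $G'$. The query is therefore dependent in $G'$.

Let $(X_l,Y\mid\mathbf A)$ be an independent scan query with expiry $r$. An edge of $H$ that leaves $\mathbf U_r$ joins some $X_k$ with $k\le r$ to a member of $\mathbf A_k$ that is still unexamined in round $r$. That member belongs to $\mathbf A_r=\mathbf A$. By Lemma 3, $X_l\in\mathbf U_r$ and $Y\notin\mathbf U_r$. So the query is independent in $H$, and hence in $G'$. $\square$

**Lemma 6.** *A shrink query that is not forced is not entailed.*

*Proof.* Suppose the query is posed in round $i$ about $Y=X_r\in\mathbf A_i$. Then $r>i$, and $r=i+1$ exactly when $Y$ is the top of $\mathbf A_i$. Define

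$$
G'=\begin{cases}
G+X_iY&\text{if }X_iY\notin E,\\
G-X_iY+X_{r-1}Y&\text{if }X_iY\in E\text{ and }r\ge i+2,\\
G-X_iY&\text{if }X_iY\in E\text{ and }r=i+1,
\end{cases}
$$

where adding an existing edge has no effect. Since $Y$ belongs to both $\mathbf A_i$ and $\mathbf A_{r-1}$, we have $G'\subseteq H$.

All the sets $\mathbf U_k$ are connected provided that each variable, other than the first of its component, has a neighbor examined before it. This holds in $G$, and deleting $X_iY$ can spoil it only for $Y$. In the second case $Y$ has the earlier neighbor $X_{r-1}$. In the third case it has an earlier neighbor other than $X_i$, because the query is not forced. By Lemma 5, the graphs $G'$ and $G$ agree on the marginal tests and the grow queries.

Each remaining test of the history is a shrink or propagation query $(X_l,Y'\mid\mathbf Z)$ with $l\le i$ and $\{X_l,Y'\}\ne\{X_i,Y\}$. We apply Lemma 1.

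- If it is dependent in $G$, then $X_lY'$ is an edge of $G$, and also of $G'$.
- If it is independent and $l<i$, then $N_{G'}(X_l)=N_G(X_l)\subseteq\mathbf Z$.
- If it is independent and $l=i$, then $N_{G'}(X_i)\subseteq N_G(X_i)\cup\{Y\}\subseteq\mathbf Z$. Here $Y\in\mathbf Z$ because $Y$ enters $\mathbf S$ before the propagation queries and stays there until its own shrink query.

In each case $G'$ gives the same answer, so $G'$ is consistent. The two graphs differ on the pair $X_iY$. By Observation 1 and Lemma 1, they answer the current query differently. $\square$

### 4.3 Near-Optimality of GSIMN

By Theorem 1, the shrink queries about the first $h_i-1$ members of $\mathbf A_i$ must all be executed. The query about the $j$-th member has weight at least $j+1$. Including line 1, we obtain

$$
w_{\rm opt}\ \ge\ \sum_{i=1}^n\Big(n-2+\frac{h_i(h_i+1)}2\Big)\ \ge\ \sqrt{2n-4}\,\sum_{i=1}^n h_i. \tag{1}
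$$

The second inequality follows from $n-2+h^2/2\ge h\sqrt{2n-4}$.

**Theorem 2.** *For every graph and all initial orders, GSIMN, with the rules of Section 3.2, infers every entailed query that is not forced. Consequently:*

*(a) GSIMN executes at most $n-2$ more tests than any sound procedure, and this bound is attained for every $n\ge3$.*

*(b) $w_{\rm GSIMN}\le\big(1+3/\sqrt{2n-4}\big)\,w_{\rm opt}$.*

*(c) If GSIMN also answers "dependent" to each forced query, it is sound and its cost is exactly $w_{\rm opt}$.*

*Proof.* After GSIMN handles a grow query $(X,Y\mid\mathbf S)$, its knowledge base holds an entry for the pair $X,Y$ that is at least as strong as the answer. This entry is a dependence given a superset of $\mathbf S$, or an independence given a subset of $\mathbf S$.

Propagation queries are never executed. A scan query with empty conditioning set is answered by D-SU. A repeat query in round $i$ is answered by the D-triangle rule with $W=X_{i-1}$, using the two dependences in the proof of Lemma 2(b).

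Now let the scan query about $Y$ in round $i$ be covered by $(X_l,Y\mid\mathbf A)$. The variable $Y$ is scanned in each of the rounds $l,\dots,i$, and $\mathbf A$ stays on the stack throughout. We show by induction on $k=l,\dots,i$ that the independence stored for $X_k,Y$ has its conditioning set inside $\mathbf A$, and that it is inferred when $k>l$. The case $k=l$ is immediate.

For $k>l$ we have $\mathbf A\subseteq\mathbf A_{k-1}-\{X_k\}$. Round $k-1$ left a dependence for $X_{k-1},X_k$ given a superset of $\mathbf A_{k-1}-\{X_k\}$. So the I-triangle rule applies with $W=X_{k-1}$, and the query is not executed.

GSIMN might use a different rule instance, so we check what it can store. I-SU does not apply, because no independence is yet stored for $X_k,Y$. Any applicable I-triangle instance stores a nonempty subset $\mathbf A'$ of the current stack, because $X_k$ and $Y$ are marginally dependent. Its premise involving $Y$ thus has a nonempty conditioning set. Since $Y$ is fresh, that premise is the independence $(X_j,Y\mid\mathbf A')$ stored for an earlier scan query. If $j\ge l$, then $\mathbf A'\subseteq\mathbf A$ by induction. If $j<l$, the members of $\mathbf A'$ were on the stack in rounds $j$ and $k$, and hence throughout round $l$. Again $\mathbf A'\subseteq\mathbf A$.

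This proves the first assertion. The argument used no entries from shrink queries, so Theorem 1 also gives (c).

Each round has at most one forced query, and round $n$ has none. In round 1 a forced query is identical to an earlier grow query, so D-SU answers it. This gives the bound in (a).

For equality, take the path $v_1,\dots,v_n$ with all initial orders increasing. Then $X_i=v_i$, and $\mathbf A_i=[v_{i+1}]$ for $i<n$. For $2\le i\le n-1$, the query $(v_i,v_{i+1}\mid\{v_{i-1}\})$ is forced. When it is posed, every stored dependence with endpoint $v_{i+1}$ has an empty conditioning set. Neither dependence rule applies, so GSIMN executes it.

For (b), let $t_i$ be the size of $\mathbf T$ in round $i$. A forced query in that round has weight $1+h_i+t_i$, and it exists only if $h_i\ge1$. Also $\sum_i t_i=|E|\le\sum_i h_i$, since $G\subseteq H$. The forced queries therefore have total weight at most $3\sum_i h_i$, and (1) completes the proof. $\square$

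## 5. The Cost of Optimal Inference

We now use the Entailment theorem to measure what inference can achieve, first on arbitrary networks and then on random ones. We end by examining the role of the reordering steps.

### 5.1 Arbitrary Networks

**Theorem 3.** *For every graph and all initial orders,*

$$w_{\rm GSMN^*}\le\Big(3+\frac{n+2}{\sqrt{2n-4}}\Big)w_{\rm opt}=O(\sqrt n)\,w_{\rm opt}.$$

*For each $n=d^2+1$ with $d\ge2$, there are initial orders on the path with $n$ variables for which $w_{\rm GSMN^*}=\Omega(\sqrt n)\,w_{\rm GSIMN}$.*

*Proof.* The entailed queries that GSMN\* executes are grow queries and forced queries. Round $i$ has at most $n-1$ grow queries, each of weight at most $h_i+2$. Hence

$$w_{\rm GSMN^*}\le w_{\rm opt}+2n(n-1)+(n+2)\sum_i h_i.$$

The upper bound follows from (1) and $w_{\rm opt}\ge n(n-1)$.

For the example, take the path $v_0,\dots,v_{d^2}$ and let $\pi$ begin with $v_0$. For $0\le k<d$, let the grow order of $v_{kd}$ begin with $v_{(k+1)d}$. Let it continue with the *far* variables $v_j$, $j>(k+1)d$, and then with $v_{(k+1)d-1},\dots,v_{kd+1}$. All other choices are arbitrary.

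By induction on $k$, the scan of $v_{kd}$ starts with an empty stack. It pushes $v_{(k+1)d}$, finds the far variables independent given that variable alone, and pushes the other $d-1$ variables of the block. For $1\le j<d$, the round of $v_{kd+j}$ then has a stack of height $d-j$. Its scan queries concern the far variables and are all covered.

The non-entailed queries thus consist of at most $dn$ scan queries of weight 3, and at most $n$ other scan queries and $dn$ shrink queries of weight at most $d+2$. So $w_{\rm opt}=O(n^2)$, and $w_{\rm GSIMN}=O(n^2)$ by Theorem 2.

GSMN\* executes the covered queries. Whenever $k+1\le d/2$ and $1\le j\le d/2$, there are at least $d^2/2$ of them, each of weight at least $d/2$. Its cost is therefore $\Omega(d^5)=\Omega(n^{5/2})$. $\square$

A *path decomposition* of $G$ is a sequence of sets such that each edge lies in some set and each variable occurs in a nonempty run of consecutive sets. The *pathwidth* is the least $p$ for which there is such a sequence with all sets of size at most $p+1$.

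**Theorem 4.** *If $G$ has pathwidth $p$, then $w_{\rm opt}\ge p(p+1)(p+2)/6$ for all initial orders.*

*Proof.* By Lemma 2, the sets $\{X_i\}\cup\mathbf A_i$ form a path decomposition, so some $h_i$ is at least $p$. Since $h_{i+1}\ge h_i-1$ and $h_n=0$, each of the values $1,\dots,p$ occurs among the $h_i$. Now (1) gives $w_{\rm opt}\ge\sum_{h=1}^p h(h+1)/2$, which is the stated bound. $\square$

### 5.2 Random Networks

Let $G_{n,\tau}$ be a uniformly random graph with $n$ variables and $m=\lfloor\tau n/2\rfloor$ edges. This is the model of the exact learning experiments of Bromberg et al. For $\tau=8$ and $n$ up to 100, they report a saving of about 40% over GSMN\* with propagation. The next theorem shows that for large $\tau$ the limiting saving of optimal inference is 50%.

**Theorem 5.** *Each of the following holds for $G_{n,\tau}$ with probability tending to 1 as $n\to\infty$, simultaneously for all initial orders.*

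*(a) For each fixed $\tau>1$, we have $w_{\rm opt}\ge c_\tau n^3$, where $c_\tau>0$ depends only on $\tau$.*

*(b) For each $\varepsilon>0$ and each fixed $\tau\ge\tau_0(\varepsilon)$,*

$$\Big|\frac{w_{\rm opt}}{n^3}-\frac16\Big|\le\varepsilon\qquad\text{and}\qquad\Big|\frac{w_{\rm GSMN^*}}{n^3}-\frac13\Big|\le\varepsilon.$$

*Proof.* (a) For every constant $c>1$, the binomial random graph with edge probability $c/n$ has treewidth at least $c'n$ with probability tending to 1, where $c'>0$ depends only on $c$ (Lee et al., 2012, Corollary 1.2). For $1<c<\tau$, this graph has at most $m$ edges with probability tending to 1, and can then be coupled to be a subgraph of $G_{n,\tau}$. Pathwidth is at least treewidth and does not decrease when edges are added. Theorem 4 now applies.

(b) Fix a small $\eta>0$ and let $\tau\ge2/\eta^2$. Two given disjoint sets, each of size at least $\eta n$, have no edge between them with probability at most $(1-2\eta^2)^m\le e^{-2\eta^2m}$. There are at most $3^n$ such pairs of sets. So with probability tending to 1, every such pair is joined by an edge. Assume that this holds. The implied constants below are absolute.

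At the end of a round, no examined variable has a fresh neighbor. For $i\ge\eta n$, fewer than $\eta n$ variables are therefore fresh after round $i$, and $n-i-\eta n\le h_i\le n-i$. Consequently

$$\sum_i h_i^2/2=n^3/6+O(\eta n^3+n^2).$$

We add up the weights of each kind of query.

- There are $O(\eta n^2+n)$ scan queries, of total weight $O(\eta n^3+n^2)$.
- The repeat queries of round $i+1$ have weights $2,\dots,h_i$. Over all rounds they weigh $\sum_i h_i^2/2+O(n^2)$.
- The shrink query about the $j$-th member of $\mathbf A_i$ has weight between $j+1$ and $j+1+|N(X_i)|$. Over all rounds the shrink queries weigh $\sum_i h_i^2/2+O(\tau n^2)$, of which the forced queries contribute $O(n^2)$.

GSMN\* executes all three kinds. The optimal procedure executes no repeat query and every shrink query that is not forced. The costs are thus $n^3/3$ and $n^3/6$ respectively, up to $O(\eta n^3+\tau n^2)$. Taking $\eta$ to be a sufficiently small multiple of $\varepsilon$ completes the proof. $\square$

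Part (a) holds even for ideal initial orders, in which each $\lambda_X$ lists the neighbors of $X$ first. With such orders, plain Grow-Shrink (Algorithm 1 without lines 4, 8 and 10, executing every query) always has $\mathbf S\subseteq N(X)$. Its cost is then at most $n^2+\sum_X2n(|N(X)|+2)=O(\tau n^2)$. So with ideal initial orders, the schedule of GSIMN loses a factor $\Theta(n)$ on these networks, and no sound inference can recover it.

### 5.3 The Static Schedule

Theorem 2 might suggest that the Triangle theorem captures nearly all the useful content of the axioms. The following results show that this fails once the reordering steps are removed. Every cost lies between $n(n-1)$ and $(2n+1)n(n-1)$, so a factor $\Theta(n)$ is the largest possible gap between two procedures.

By *forward chaining* we mean applying the axioms, directly and in contrapositive form, until nothing new follows.

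**Theorem 6.** *Under the static schedule, there are initial orders on the path with $n$ variables for which forward chaining has cost $O(n^2)$. On the same input, every procedure that uses only propagation, Symmetry, Strong Union and the two Triangle rules has cost at least $n^3/6-O(n^2)$, even if derivations of any length are allowed.*

**Theorem 7.** *Under the static schedule, it is coNP-complete to decide, given a graph, initial orders and a query of the run, whether that query is entailed. Moreover, for each $\varepsilon>0$, unless P = NP, no deterministic polynomial-time sound procedure has cost $O(n^{1-\varepsilon})\,w_{\rm opt}$ on all graphs and initial orders.*

The proofs are in Appendices A and B.

## 6. Conclusions and Future Research

We determined exactly which queries of GSIMN can be inferred when the distribution is faithful and tests are exact. The algorithm's own rules find all but at most $n-2$ of them, and one further rule finds the rest. The reason is that the reordering steps turn the algorithm into a stack process. The same process forces a cost at least cubic in the pathwidth, while without reordering even approximately optimal inference is intractable in the worst case, unless P = NP. In this model, a substantial improvement of GSIMN must therefore change the queries it poses.

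Two questions remain open. One is the limiting saving on $G_{n,\tau}$ for a given small $\tau$ and random initial orders. The other is which further schedules admit complete inference in polynomial time.

## Appendix A. The Triangle Theorem Without Reordering

We prove Theorem 6. Let $G$ be the path $v_1,\dots,v_n$, and let $\pi=[v_1,\dots,v_n]$. The grow order of $v_i$ begins with $v_n,v_{n-1},\dots,v_{i+1}$, with the following change for $i\in\{2,3\}$. For every $k$ with $i+2\le k\le n$ and $k\equiv i\pmod2$, we swap $v_k$ and $v_{k-1}$.

In rounds other than 2 and 3, all grow queries are dependent. For each $k\ge4$, the round $i\in\{2,3\}$ with $i\equiv k\pmod2$ finds

$$(v_i\perp v_k\mid\mathbf D_k),\qquad\mathbf D_k=\{v_j: j\ge k-1,\ j\not\equiv k\ (\mathrm{mod}\ 2)\}. \tag{2}$$

These are the only independent grow queries.

**Lemma 7.** *After three rounds, forward chaining derives the answer to every test.*

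*Proof.* Let $k\ge4$. Round 1 shows that $v_1$ and $v_l$ are dependent given $\{v_{l+1},\dots,v_n\}$, for each $l\ge2$. By Strong Union and Transitivity, any two of $v_1,\dots,v_{k-2}$ are dependent given $\mathbf D_k$. Together with (2), Transitivity gives $(v_l\perp v_k\mid\mathbf D_k)$ for all $l\le k-2$. The only other non-adjacent pair, $v_1,v_3$, is separated by a shrink query of round 1. By Strong Union, every non-adjacent pair is independent given all other variables.

All true independences now follow by the argument of Pearl and Paz (1985), which is a downward induction on $|\mathbf Z|$. Let $\mathbf Z$ separate $X$ from $Y$, and let $W\notin\mathbf Z\cup\{X,Y\}$. Then $\mathbf Z$ separates $W$ from at least one of them, say $X$. By induction, $(X\perp Y\mid\mathbf Z\cup\{W\})$ and $(X\perp W\mid\mathbf Z\cup\{Y\})$ have been derived. Intersection and Decomposition give $(X\perp Y\mid\mathbf Z)$.

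For dependences, suppose $X,Y$ are known to be dependent given $\mathbf Z$, and $(X\perp W\mid\mathbf Z\cup\{Y\})$ is known. The contrapositives of Decomposition and Intersection show that $X,Y$ are dependent given $\mathbf Z\cup\{W\}$; this is Lemma 2 of Bromberg et al. If $XY$ is an edge of the path, every other variable is separated from $X$ by $Y$ or from $Y$ by $X$. Starting from the marginal test, we thus derive the dependence of $X$ and $Y$ given every set. Transitivity extends this along paths. $\square$

Line 1 and the first three rounds have total weight $O(n^2)$, which proves the first claim.

For the second claim, consider a derivation from the history that uses only the permitted rules. We claim that every derived independence $(X\perp Y\mid\mathbf Z)$ has a *source*: an independence in the history whose conditioning set $\mathbf A$ lies in $\mathbf Z$ and separates $X$ from $Y$ in $G$.

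An independence in the history is its own source, and Symmetry and Strong Union preserve sources. In the I-triangle rule, the source set $\mathbf A$ of the independent premise separates $W$ from $Y$. The dependent premise is true and conditions on a superset of $\mathbf A$, so $W$ is connected to $X$ in $G-\mathbf A$. Hence $\mathbf A$ separates $X$ from $Y$. The other rules derive only dependences, so the claim holds.

For $i\ge4$ and $i+3\le j\le n$, the shrink query of $v_i$ about $v_j$ is independent and has conditioning set

$$\mathbf Z=\{v_{i-1},v_{i+1}\}\cup\{v_{j+1},\dots,v_n\}.$$

A source would need $v_{i+1}\in\mathbf A\subseteq\mathbf Z$. We check that none exists.

- If $\mathbf D_k$ contains $v_{i+1}$, it also contains $v_{i+3}\notin\mathbf Z$.
- An independent shrink or propagation query of a round $l<i$ conditions on all of $N(v_l)$. Now $v_{l+1}\in\mathbf Z$ only if $l=i-2$, and in that case $v_{l-1}\notin\mathbf Z$.
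- Every earlier independent query of round $i$ conditions on $v_j\notin\mathbf Z$.

All these shrink queries are therefore executed. Their total weight is $\sum_{i\ge4}\sum_{j=i+3}^n(n-j+4)\ge n^3/6-O(n^2)$. $\square$

## Appendix B. Hardness of Inference Without Reordering

We prove Theorem 7. The first rounds of the run will establish that a certain edge is present unless a given formula is satisfiable. If the edge must be present, many expensive queries in later rounds become entailed.

Let $\varphi$ be a CNF formula of size $s$, and let $M\ge2$. The graph $G$ has three kinds of variables.

- The *bulk* variables form two disjoint sets $\mathbf P$ and $\mathbf Q$, each numbered $0,\dots,M-1$. For $\mathbf R\in\{\mathbf P,\mathbf Q\}$ and each of the $\lceil\log_2M\rceil$ bit positions $b$, split $\mathbf R$ into $\mathbf R_b^0$ and $\mathbf R_b^1$ according to that bit.
- The *core* variables are a hub $g$, three variables $y,r,z$, and one variable for each literal. They also include $u_C$ for each clause $C$, $u_x$ for each Boolean variable $x$, and $u_{\mathbf R,b}$ for each $\mathbf R$ and $b$.
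- There is one *probe* for each list in the table below.

The hub is adjacent to all bulk variables and all other core variables. The variable $y$ is adjacent to $r$ and to all of $\mathbf P$, and $z$ is adjacent to $r$. Each $u_C$ is adjacent to $r$ and to the literals of $C$. Each $u_x$ is adjacent to the positive literal $x$, and each $u_{\mathbf R,b}$ to all of $\mathbf R_b^1$. Each probe is a leaf attached to the last member of its list. There are no other edges.

A member $e_j$ of a list $e_1,\dots,e_t$ is *linked* in a graph if some path inside $\{e_j,\dots,e_t\}$ joins it to $e_t$. A set inside a list stands for its members in any fixed order.

| Type | List | Members not linked in $G$ |
|---|---|---|
| 1, for each $C$ | $y$, the literals of $C$, $r$, $u_C$ | none |
| 2, for each $C$ | $y,\ u_C$ | $y$ |
| 3, for each $x$ | $\neg x,\ x,\ y,\ u_x$ | $\neg x,\ y$ |
| 4 | $\mathbf P,\ y$ | none |
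| 5 | $\mathbf Q,\ r,\ y,\ \mathbf P,\ z$ | $\mathbf Q,\ y,\ \mathbf P$ |
| 6, for each $\mathbf R,b$ | $\mathbf R_b^0,\ \mathbf R_b^1,\ u_{\mathbf R,b}$ | $\mathbf R_b^0$ |
| 7, for each $\mathbf R$ | $\mathbf R,\ g$ | none |

The number of non-bulk variables is $k=O(s+\log M)$, and $n=2M+k$.

The examination order lists the probes, then $\mathbf Q$, then $\mathbf P$, and then the core. The grow order of a probe begins with the other probes. It continues with the remaining variables outside its list, with $g$ last if $g$ is among them, and it ends with the list. The grow order of a bulk variable ends with $g$. All other choices are arbitrary.

In a probe's round, every grow query about a variable outside the list is dependent, by a path that uses only edges at probes and at $g$. In a bulk variable's round, every grow query is dependent, by a path that uses only edges at $g$.

**Lemma 8.** *Consider the grow query of a probe $X$ about a member $e_j$ of its list. Let $G'$ be consistent with its history, and suppose that the probes have the same neighbors in $G'$ as in $G$. Then the query is dependent in $G'$ if and only if $e_j$ is linked in $G'$.*

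*Proof.* The conditioning set contains every non-probe variable outside the list, and none of $e_j,\dots,e_t$. So if $e_j$ is linked, the query is dependent.

Conversely, take a path from $e_j$ to $X$ that avoids the conditioning set. It passes through no other probe, since probes are leaves, and it reaches $X$ through $e_t$. It contains no earlier member of the list, because each of these is either in the conditioning set or was separated from $X$ by a subset of it. Thus $e_j$ is linked. $\square$

**Lemma 9.** *If $\varphi$ is satisfiable, then for all $q\in\mathbf Q$ and $p\in\mathbf P$ the shrink query of $q$ about $p$ is not entailed. Hence $w_{\rm opt}\ge M^3/2$.*

*Proof.* Fix a satisfying assignment. Obtain $G'$ from $G$ by deleting $yr$, joining $y$ to the true literals, and adding $qp$.

The same members of each list are linked in $G'$ as in $G$. In type 1, the variable $y$ is now linked through a true literal. In type 3, it is adjacent to only one of $x$ and $\neg x$, so $\neg x$ remains unlinked. In type 5, the component of $z$ within the list is $\{r,z\}$. The other lists contain no changed pair.

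The graph $G'$ is connected and has the same edges at $g$ and at the probes as $G$. We go through the history in order. The grow queries receive the same answers, by Lemma 8 and the paragraph preceding it. The variables examined before $q$ have unchanged neighborhoods, so their shrink and propagation queries receive the same answers by Lemma 1. The same holds for the earlier shrink and propagation queries of $q$, all of which condition on $p$. Thus $G'$ is consistent, and it answers the query differently.

The shrink query of $q$ about the $j$-th member of $\mathbf P$ in $\lambda_q$ has weight at least $j+1$. Summing over $j$ and $q$ gives the bound. $\square$

**Lemma 10.** *If $\varphi$ is unsatisfiable, then every query between two bulk variables is entailed. Hence $w_{\rm opt}\le5kn^2$.*

*Proof.* Let $G'$ be consistent with the history up to the end of the probe rounds. By Observation 1 and Lemma 1, the probes have the same neighbors in $G'$ as in $G$. By Lemma 8, the same members of each list are linked. We deduce the following facts about $G'$.

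- By types 1 and 2, for each clause $C$, the variable $y$ is adjacent to $r$ or to a literal of $C$.
- By type 3, $y$ is not adjacent to both $x$ and $\neg x$, since $x$ is linked and $\neg x$ is not.
- Hence $yr$ is an edge. Otherwise the literals adjacent to $y$ would extend to a satisfying assignment.
- By type 4, the set $\mathbf P\cup\{y\}$ is connected. By type 5, $r$ is joined to $z$ inside $\{r,y,z\}\cup\mathbf P$. This last set is therefore connected. No member of $\mathbf Q$ is linked in type 5, so there is no edge between $\mathbf Q$ and $\mathbf P$.
- Two members of the same set $\mathbf R$ differ in some bit $b$. In the corresponding list of type 6, the later one is linked and the earlier one is not. So they are not adjacent.
- By type 7, and since $\mathbf R$ spans no edge, every bulk variable is adjacent to $g$.

A grow query between bulk variables does not condition on $g$, so it is dependent in every consistent graph. By Lemma 1, a shrink or propagation query between bulk variables is independent in every consistent graph.

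Each ordered pair of variables is queried at most twice, so at most $4kn$ queries have a non-bulk endpoint. Each has weight at most $n$. Including line 1, we obtain $w_{\rm opt}\le n^2+4kn^2\le 5kn^2$. $\square$

*Proof of Theorem 7.* A consistent graph with the opposite answer certifies that a query is not entailed, so the decision problem is in coNP. The graph and the orders above can be constructed in time polynomial in $s$ and $M$. With $M=2$, Lemmas 9 and 10 give coNP-hardness.

For the second assertion, we may assume $\varepsilon\le1$. Take $M=s^{\lceil2/\varepsilon\rceil}$, so that $n=O(M)$ and $k=O(M^{\varepsilon/2})$. Simulate the supposed procedure on $G$, answering its tests by graph search. This takes time polynomial in $s$.

If $\varphi$ is satisfiable, the cost is at least $M^3/2$, by soundness and Lemma 9. If $\varphi$ is unsatisfiable, the cost is $O(n^{1-\varepsilon}kn^2)=O(M^{3-\varepsilon/2})$ by Lemma 10, which is less than $M^3/2$ for all sufficiently large $s$. Comparing the cost with $M^3/2$ therefore decides satisfiability in polynomial time. $\square$
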